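# The Worst-Case Amortization Gap of Learnable Topological Features for Phylogenetic Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian phylogenetic inference often predicts branch length distributions with a graph neural network whose inputs minimize the Dirichlet energy. These inputs determine the tree topology, which suggests that a large enough network loses nothing by amortization. We determine how much it can lose. We consider $N$ taxa, the Jukes–Cantor model with standard priors, and lognormal branch lengths computed from the two ends of each edge after $T$ message passing steps. The network width and the distribution over topologies are unrestricted. For $D=N-T\ge3$, we prove that the largest loss in the evidence lower bound, over all alignments, lies between $D\log D-O(D\log\log D)$ and $D\log D$. For fixed $\varepsilon>0$ and large $D$, a loss of $(1-\varepsilon)D\log D$ already occurs on constructed alignments of polynomial length with no missing characters. On these alignments unamortized inference is almost exact, while every near-optimal amortized approximation collapses onto one topology. We also show that generic weights on the pendant edges remove the gap without any message passing, given exact arithmetic and unrestricted width.

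## 1 Introduction

A phylogenetic posterior couples a tree topology with a vector of branch lengths. There are too many topologies to fit a branch length distribution to each one, so variational Bayesian phylogenetic inference (VBPI) shares parameters among them (Zhang & Matsen, 2019). The resulting loss in the evidence lower bound (ELBO) is called the amortization gap (Cremer et al., 2018; Zhang, 2020).

Early versions of VBPI shared parameters through splits and primary subsplit pairs. Zhang (2023) replaced these with learnable topological features. The tips receive one-hot vectors, the interior nodes receive the vectors that minimize the Dirichlet energy, and a graph neural network (GNN) turns them into parameters for each edge. Zhang proved that the interior features determine the topology, and observed smaller amortization gaps on real data. The construction has since been used in GeoPhy (Mimori & Hamada, 2023) and in semi-implicit branch length models (Xie et al., 2024).

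The identifiability theorem concerns all the features together, whereas an edge receives only those within a bounded distance. It is easy to find two topologies that look the same from one edge. This alone does not produce a large gap, because the variational distribution can discard one of them. A large gap needs an alignment for which very many such topologies are equally probable and require different lengths on exactly the edges that cannot tell them apart. We know of no earlier lower bound on the gap of this architecture.

In this paper, we construct such alignments and prove a matching upper bound. With $T$ message passing steps, the worst-case gap is asymptotically $(N-T)\log(N-T)$ as $N-T$ grows. For $T=o(N)$ this equals, to first order, the logarithm of the number of all topologies. The lower bound holds at every width and extends to non-lognormal edge distributions and to multi-sample bounds. It comes from a symmetry of the features, and we show how to break that symmetry. Our alignments are designed rather than sampled from the model, so the results concern worst-case guarantees and do not conflict with the empirical gains.

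## 2 Background

**Notation.** A topology $\tau$ is an unrooted bifurcating tree with $N$ labeled tips. There are $(2N-5)!!$ of them. We identify an edge with its split, and write $A\in\tau$ if the taxon set $A$ is one side of a split. In that case $A$ is a *clade* and the edge is its *stem*. A *cherry* is a clade with two taxa. Edges incident to tips are *pendant*, and the others are *internal*. Logarithms are natural, and constants in $O(\cdot)$ are absolute.

**Phylogenetic posterior.** An alignment $Y$ consists of $M$ sites, each assigning a state in $\{0,1,2,3\}$ to every taxon. Under the model of Jukes & Cantor (1969), an edge of length $q$ keeps its state with probability $\theta_=(q)=\frac14+\frac34e^{-4q/3}$. It moves to each other state with probability $\theta_{\ne}(q)=\frac14-\frac14e^{-4q/3}$. As in Zhang (2023), the prior is uniform on topologies, with independent exponential branch lengths of rate 10. We write $P$ for the posterior on $(\tau,q)$.

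**Learnable topological features.** The feature $f_u\in\mathbb R^N$ is one-hot at the tips and minimizes $\sum_{(u,v)}\|f_u-f_v\|^2$, where the sum is over edges. Each interior feature is the average of its three neighbors and has positive entries (Zhang, 2023, Theorem 1). Define
$$\mathrm{col}_0(u)=f_u,\qquad \mathrm{col}_{i+1}(u)=\big(\mathrm{col}_i(u),\ \{\!\{\mathrm{col}_i(v):v\text{ adjacent to }u\}\!\}\big).$$
The *view* of an edge $(u,v)$ is the unordered pair $\{\mathrm{col}_T(u),\mathrm{col}_T(v)\}$. Any edge feature computed from the two endpoints after $T$ message passing steps is a function of the view. Conversely, there are finitely many views, and a sufficiently wide network with injective aggregation (Xu et al., 2019) can realize any function of them.

**Variational families.** Let $\mathcal Q$ be the set of distributions
$$Q(\tau)\prod_{e}\mathrm{Lognormal}\big(q_e\mid\mu(e,\tau),\sigma(e,\tau)\big)$$
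with arbitrary $Q(\tau)$, $\mu$ and $\sigma$. Let $\mathcal Q_T\subseteq\mathcal Q$ consist of those in which $\mu$ and $\sigma$ are functions of the view.

More generally, call $Q$ *$T$-local* if, given $\tau$, the branch lengths are independent and the density of each is a function of its view. This includes the semi-implicit model of Xie et al. (2024) with its standard Gaussian mixing distribution.

The $K$-sample lower bound is
$$L^K(Q)=\log p(Y)+\mathbb E\log\frac1K\sum_{i=1}^K\frac{P(\tau^i,q^i)}{Q(\tau^i,q^i)},$$
with independent samples from $Q$. The ELBO is $L^1(Q)=\log p(Y)-\mathrm{KL}(Q\|P)$.

## 3 Main Results

We study the difference between the best unamortized and the best amortized ELBO,
$$\Delta_T(Y)=\inf_{Q\in\mathcal Q_T}\mathrm{KL}(Q\|P)-\inf_{Q\in\mathcal Q}\mathrm{KL}(Q\|P).$$
Unlike the gap on a fixed topology, this quantity lets $Q(\tau)$ avoid topologies that the network fits poorly. All proofs are in Appendix A.

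### 3.1 The Worst-Case Gap

We first bound how many topologies can be confused with a given one.

**Lemma 1.** *The view of an edge determines its split. If $D=N-T\ge3$, then each topology shares a view with at most $D^D-1$ other topologies.*

A coloring argument turns this into the upper bound of our main theorem.

**Theorem 1 (Worst-case gap).** *For all $T\ge0$ and $N$ with $D=N-T\ge3$,*
$$D\log D-O(D\log\log D)\ \le\ \sup_Y\Delta_T(Y)\ \le\ D\log D .$$
*Moreover, for every $\varepsilon\in(0,1)$ and all $D\ge D_0(\varepsilon)$, some alignment with $N^{O(1/\varepsilon)}$ sites has $\Delta_T(Y)\ge(1-\varepsilon)D\log D$.*

In particular, a bounded gap on all alignments requires $T=N-O(1)$.

### 3.2 Collapse onto One Topology

The lower bounds follow from a more detailed statement.

**Theorem 2 (Collapse).** *Let $n\ge2$ be a power of two, let $k\ge6$ be even, and put $H=(k-5)\log n!$. Suppose that $N\ge n(k+12)+T+2$ and that $N$ exceeds an absolute constant. Then there are an alignment with $N^{2500k}$ sites and a set $\mathcal A$ of $e^H$ topologies such that:*

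1. *Some $Q\in\mathcal Q$ whose topology distribution is uniform on $\mathcal A$ has $\mathrm{KL}(Q\|P)=O(1/N)$.*
2. *Every $T$-local $Q$ has $\mathrm{KL}(Q\|P)\ge H-O(1/N)$. If its divergence is at most $N^2$, it gives probability $1-O(1/N)$ to a single topology.*
3. *For every $T$-local $Q$ and every $K\ge1$,*
$$\log p(Y)-L^K(Q)\ge H-\log K-2\log N-3 .$$

By part 1, the lognormal family fits this posterior, so amortization causes essentially the whole loss. By Theorem 1, near-optimal members of $\mathcal Q_T$ have divergence below $N^2$, and so they collapse. We have not optimized the exponent in the alignment length.

### 3.3 Removing the Gap

The lower bound uses the fact that the Dirichlet energy treats all tips alike. Suppose instead that the term of the pendant edge of taxon $i$ is multiplied by a weight $\omega_i>0$, with the same weights for all topologies.

**Theorem 3 (Generic tip weights).** *For Lebesgue-almost every $\omega\in(0,\infty)^N$, the weighted feature of any one interior node determines both the topology and the node. With these features, $\Delta_0(Y)=0$ for every alignment $Y$.*

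This is a statement about exact features and unrestricted width. It gives no bound on the precision or the network size required.

## 4 The Hard Alignments

We now describe the construction for Theorem 2. One end of the tree holds taxa that can be permuted without changing the features at the other end. One group of sites forces this shape and leaves all the permutations tied. A second group writes the permutation into the branch lengths at the far end while preserving the tie.

### 4.1 The Topologies

Take taxa $(s,i)$ for $1\le s\le k$ and $1\le i\le n$. Those with $s\le k-3$ are *movable*, and the others are *anchors*. Let $\pi=(\pi_1,\dots,\pi_k)$ range over tuples of permutations of $\{1,\dots,n\}$ with
$$\pi_1=\pi_2=\pi_3,\qquad \pi_{k-2}=\pi_{k-1}=\pi_k=\mathrm{id}.$$
There are $(n!)^{k-5}=e^H$ such tuples. The topology $\tau_\pi$ has the following parts.

- **Slots.** For $1\le j\le n$, slot $j$ is the rooted caterpillar with nested clades $C_{j,s}=\{(1,\pi_1(j)),\dots,(s,\pi_s(j))\}$, $1\le s\le k$.
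- **Hidden tree.** Each slot is joined to a *guard* cherry, and the result is joined to a second guard cherry. These $n$ units are the leaves of a complete rooted binary tree.
- **Spine.** The root of the hidden tree is attached to one end of a path of $h=N-n(k+12)\ge T+2$ nodes, each carrying one tip.
- **Reader tree.** The other end of the path is attached to a fixed rooted binary tree made of $4n$ *reader* cherries $\{r_c,r'_c\}$. They are indexed by $c=(j,\epsilon,i)$ with $1\le j\le n$, $\epsilon\in\{0,1\}$ and $i\in\{1,2\}$.

Let $\mathcal A=\{\tau_\pi\}$. These topologies differ only in the placement of the movable taxa, so we identify their edges by position.

**Lemma 2.** *The pendant edge of each reader taxon has the same view in every $\tau_\pi$.*

The proof applies to any node features that have one coordinate per taxon and commute with relabeling of the taxa. Theorem 2 therefore holds for all such features.

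### 4.2 The Sites

Set
$$\lambda=N^k,\quad W=\lambda^{20},\quad b=\lambda^{34},\quad m_s=\lambda^{60}N^{6(k+1-s)},\quad B=\lambda^{250},\quad M=B^{10}.$$
Write $[S]$ for the site with state 1 on $S$ and state 0 elsewhere.

**Structure sites.** We arrange the splits of $\tau_\pi$ in nested sets $\Sigma_2(\pi)\subset\dots\subset\Sigma_{k+1}(\pi)$, where $\Sigma_2$ contains the pendant edges. Each later level $s$ has its own sites, each repeated $m_s$ times.

- *Level 3* adds the stems of all $C_{j,2}$, all $C_{j,3}$ and all guard cherries. It also adds all internal edges outside the hidden tree, including the stem of that tree. This collection does not depend on $\pi$. For each of its splits, choose one side $A$ and take the site $[A]$.
- *Level $s$, for $4\le s\le k$,* adds the stems of the $C_{j,s}$. Its sites are all $[\{(s-2,i),(s-1,i'),(s,i'')\}]$, with the restriction $i'=i''$ when $s\ge k-1$.
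- *Level $k+1$* adds the remaining splits. These are the proper clades $A$ of the hidden tree that strictly contain a slot. The site for $A$ has state 1 on the guards in $A$ and on the anchors $(k-1,j),(k,j)$ in $A$, and state 0 elsewhere. It does not depend on $\pi$.

**Reading sites.** Let $I_\epsilon=\{1\le s\le k-3:s\equiv\epsilon\bmod2\}$. For each $j$, $\epsilon$ and $z\in\{1,\dots,n\}^{I_\epsilon}$, define a base site $\chi(j,\epsilon,z)$ as follows.

- A movable taxon $(s,i)$ has state 1 if $s\in I_\epsilon$ and $i=z_s$, and state 0 otherwise.
- An anchor $(s,j)$ has state 1 if $s\equiv\epsilon\bmod 2$, and state 0 otherwise. The anchors of all other slots have state 2.
- Each guard cherry has states $(0,1)$, and so does each reader cherry $(r_c,r_c')$.
- The spine tips form consecutive pairs with states $(0,1)$, together with one triple $(0,1,2)$ if $h$ is odd.

For each $\epsilon$ there are at most $\lambda$ tuples $z$. Give them distinct angles $\phi_z\in\{0,\frac1\lambda,\dots,\frac{\lambda-1}\lambda\}$ and put
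$$w_1(z)=\lfloor W\cos\phi_z\rfloor,\qquad w_2(z)=\lfloor W\sin\phi_z\rfloor .$$
Then
$$w_1(z)^2+w_2(z)^2=W^2+O(W),\qquad \max_i|w_i(z)-w_i(z')|\ge\frac W{2\lambda}\quad(z\ne z').\tag{1}$$

Take $2W$ copies of $\chi(j,\epsilon,z)$. In $w_1(z)$ of them, exchange the two states of reader cherry $(j,\epsilon,1)$. In $w_2(z)$ others, exchange those of cherry $(j,\epsilon,2)$. These $2W$ sites *match* $\pi$ if $z=(\pi_s(j))_{s\in I_\epsilon}$. For $c=(j,\epsilon,i)$, let $w_c(\pi)=w_i(z)$ for this matching $z$.

There are fewer than $\lambda^{21}$ reading sites, and exactly $4nW$ of them match any given $\pi$.

**Singleton and constant sites.** For each taxon $i$ that is not a reader, take $B$ copies of $[\{i\}]$. For a reader $r$, let $\beta_r$ be the number of reading sites in which $r$ has state 1. Take $b-\beta_r-2nW$ copies of $[\{r\}]$ if $r=r_c$, and $b-\beta_r+2nW$ copies if $r=r'_c$. Finally, add copies of $[\emptyset]$ until there are $M$ sites.

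Apart from the singletons repeated $B$ times, there are at most $\lambda^{67}$ nonconstant sites.

### 4.3 The Likelihood

Rescale branch lengths by $t_e=Mq_e$, and let $x_e=\theta_{\ne}(q_e)/\theta_=(q_e)$. An *extension* of a site $\chi$ assigns states to the interior nodes. Its *weight* is the product of $x_e$ over the edges on which the state changes. Let $Z_\chi$ be the total weight of all extensions. Then
$$\ell(\tau,t):=\log\big(4^Mp(Y\mid\tau,q)\big)=M\sum_e\log\theta_=(q_e)+\sum_{\chi\in Y}\log Z_\chi .\tag{2}$$

Put $\xi=1/(3M)$, $\rho=B\xi$ and $\delta=\lambda^{-90}$. Call the pendant edges of non-reader taxa *long*, and all other edges *short*. Let $\mathcal R$ be the set of $t$ with $|t_e/B-1|\le\delta$ on long edges and $1\le t_e\le\lambda^{69}$ on short edges. We write $t_A$ for the rescaled length of the stem of $A$, and $\approx$ for equality up to a factor $1+O(\lambda^{-80})$.

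**Lemma 3 (Structure sites).** *Let $t\in\mathcal R$, let $\tau$ contain $\Sigma_{s-1}(\pi)$, and let $\chi$ be a site of level $s$.*

1. *Suppose $s\in\{3,k+1\}$ and $\chi$ is the site for $A$. Put $F=1$ if $s=3$, and $F=\prod_{j:\,C_{j,k}\subset A}\xi t_{C_{j,k-2}}$ if $s=k+1$. Call $\chi$ realized if $A\in\tau$. Then $Z_\chi\approx\xi t_AF$ if $\chi$ is realized, and $Z_\chi\le\xi F/\lambda$ otherwise.*
2. *Suppose $4\le s\le k$ and $\chi=[\{u,v,w\}]$, with the taxa in increasing order of first coordinate. Call $\chi$ realized if, for some $j$, we have $u,v\in C_{j,s-1}$ and $A=C_{j,s-1}\cup\{w\}\in\tau$. Then $Z_\chi\approx\xi^2t_At_{C_{j,s-3}}$ if $\chi$ is realized, and $Z_\chi\approx\rho^3$ otherwise.*

As in the pruning algorithm (Felsenstein, 1981), the *partial vector* of a rooted subtree lists the total weight of its extensions for each of the four root states. The next lemma shows that a match is transmitted along the whole spine.

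**Lemma 4 (Reading sites).** *Consider a reading site on $\tau_\pi$ with $t\in\mathcal R$. The hidden tree and the spine, rooted at the last spine node, have a partial vector proportional to $(1,1,0,0)+O(N\delta)$ if the site matches $\pi$. Otherwise it is proportional to $(1,0,0,0)+O(N\delta)$.*

These two lemmas determine the shape of the likelihood.

**Lemma 5 (Likelihood).** *There are integers $a_e(\pi)$ with the following properties. On reader pendant edges,*
$$a_{r_c}(\pi)=b-w_c(\pi),\qquad a_{r'_c}(\pi)=b+w_c(\pi).$$
*On all other edges, $a_e\in[\lambda^{60},2B]$ does not depend on $\pi$. Define*
$$G_\pi=\big\{(\tau_\pi,t):|t_e-a_e(\pi)|\le\lambda\sqrt{a_e(\pi)}\text{ for all }e\big\},\qquad G=\bigcup_\pi G_\pi .$$
*On $G_\pi$, with a constant that does not depend on $\pi$,*
$$\ell(\tau_\pi,t)=\mathrm{const}+\sum_e\big(a_e(\pi)\log t_e-t_e\big)+O(1/\lambda).\tag{3}$$
*Outside $G$, for every topology, $\ell\le\ell^*-\lambda^2/4$, where $\ell^*=\sup_{\tau,t}\ell(\tau,t)$.*

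The posterior is thus close to a mixture of products of Gamma distributions. The first property in (1) will make the mixture weights equal. The second will separate the components on the reader edges.

## 5 Conclusion

Dirichlet features describe a topology completely, but the part that reaches one edge can omit most of the information in the topology. We showed that Jukes–Cantor posteriors can depend on this omitted information, and determined the resulting worst-case gap to first order in terms of $N-T$. The lower bound does not cover models that send a graph-level vector back to each edge, or flows that couple distant edges. Two questions remain open: how large the gap is on alignments drawn from the model, and whether tip weights help at practical precision.

## A Proofs for Lemmas and Theorems

### Proof for Lemma 1

Let $u,v$ be adjacent and let $i$ be a tip on the side of $u$, so that $f_u[i]>0$. Coordinate $i$ vanishes at every tip on the side of $v$. Eliminating nodes from these tips inward, as in Zhang's two-pass algorithm, gives $f_v[i]=c_vf_u[i]$. Here $c_v=0$ at a tip, and $c_v=1/(3-c_{v'}-c_{v''})\le\frac12$ at a node with children $v',v''$.

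Hence $\{i:f_u[i]>f_v[i]\}$ is exactly the set of tips on the side of $u$. The features of two adjacent nodes therefore determine their split, which proves the first claim.

By induction, $\mathrm{col}_T(u)$ determines the pairs of features, and so the splits, of all edges with an endpoint within distance $T-1$ of $u$. Consider the subtree formed by the $N-2$ interior nodes, and let $u$ be an interior endpoint of an edge $e$. If the eccentricity of $u$ in this subtree is at most $T$, the view of $e$ determines every split, and hence $\tau$. Otherwise it determines at least $T$ internal splits.

The tree with exactly $T$ given internal splits has interior degrees $d_v$ with $\sum_v(d_v-3)=D-3$. Its number of bifurcating refinements is
$$\prod_v(2d_v-5)!!\le(2D-5)!!\le(D-2)^{D-2}.$$
The first inequality uses $(2i+1)!!\,(2j+1)!!\le(2i+2j+1)!!$, and the second is the AM–GM inequality.

It remains to count the nodes of eccentricity greater than $T$. If there are any, the interior subtree has diameter $d$ with $T<d\le N-3$. A longest path contains at most $2(d-T)$ such nodes, and $N-3-d$ nodes lie off that path. There are thus at most $2D$ such nodes, incident to at most $6D$ edges.

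The number of topologies that share a view with $\tau$, including $\tau$, is therefore at most $6D(D-2)^{D-2}$. This is at most $D^D$ for every $D\ge3$. ∎

### Proof for Lemma 2

The number $f_u[i]$ depends only on the unlabeled tree and on the positions of $u$ and $i$. The automorphisms of the unlabeled tree that fix everything outside the hidden tree act transitively on the $n$ units. So if $u$ is outside the hidden tree, $f_u[(s,i)]$ does not depend on which slot contains $(s,i)$. Taxa that are not movable have fixed positions. Thus $f_u$ is independent of $\pi$.

Since $h\ge T+2$, the view of a reader pendant edge involves only such nodes $u$. ∎

### Basic Estimates

In the proofs of Lemmas 3–5 and Theorem 2, $N$ is large. We use $\lambda\ge N^6$ and $\log M=O(N\log N)$ throughout.

Suppose that $1\le t_e\le B^2$ for all $e$. Then $x_e=\xi t_e(1+O(t_e/M))$. Given the state at one node, an extension is determined by its changed edges and by one of three new states on each. Therefore
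$$\text{the extensions with at least $i$ changes have total weight at most }2\Big(3\sum_ex_e\Big)^i.\tag{4}$$
The same bound holds in a rooted subtree with a given root state. On $\mathcal R$ we have $\sum_ex_e=O(N\rho)$, and $x_e\le\delta\rho$ on short edges.

Assigning state 0 to every interior node shows that $Z_\chi\ge(\xi/2)^N$. Together with (4), this gives
$$|\log Z_\chi|=O(N^2\log N)\quad\text{for every site }\chi.\tag{5}$$

By (4) we also have $Z_{[\emptyset]}=1+O(N^2B^4/M^2)$ and $Z_{[\{i\}]}=\xi t_i(1+O(N^2B^4/M))$. Moreover, $M\log\theta_=(t_e/M)=-t_e+O(B^4/M)$. Let $B_i$ be the multiplicity of $[\{i\}]$. On every topology, the first sum in (2) and the constant and singleton sites then contribute
$$\sum_iB_i\log(\xi t_i)-\sum_et_e+O(1/\lambda).\tag{6}$$

### Proof for Lemma 3

**Level 3.** The site $[A]$ has an extension with one change exactly when $A\in\tau$. That extension has weight $x_A$. The others have total weight $O(N^2\rho^2)\le\xi\lambda^{-100}$.

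**Levels $4\le s\le k$.** Let $S=\{u,v,w\}$. The taxon $v$ is in no cherry. The taxon $u$ is in a cherry only when $s=4$, and its partner is then outside $S$. So $S$ contains no cherry. It follows that $S$ is neither a clade nor a union of two clades. In particular, no extension has only one change.

Two changed edges cut the tree into three components, each containing a tip. The states of the components alternate, so $S$ must be the tip set of the middle component. As $S$ contains no cherry, its three taxa hang from three consecutive nodes of a path.

Let $u\in C_{j,s-2}$. Its neighbor is the root of $C_{j,s-2}$. The interior nodes adjacent to this root are the root of $C_{j,s-1}$ and, if $s\ge5$, the root of $C_{j,s-3}$. The latter carries no taxon of $S$. So the three nodes are the root of $C_{j,s-2}$, the root of $C_{j,s-1}$, and the other end of the stem of $C_{j,s-1}$. They carry $u,v,w$ in that order.

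An extension with two changes thus exists exactly when the site is realized. It is then unique, with changes on the stems of $C_{j,s-3}$ and $A$. The remaining weight is $O(N^3\rho^3)\le\xi^2\lambda^{-100}$.

If the site is not realized, changing the three pendant edges of $S$ has weight $\rho^3(1+O(\delta))$. Every other extension with three changes uses an internal edge, and these have total weight $O(N^3\delta\rho^3)$. Extensions with more changes have total weight $O(N^4\rho^4)$. Hence $Z_\chi\approx\rho^3$.

**Level $k+1$.** Let $g_j$ be the partial vector of slot $j$. If the slot is outside $A$, all its tips have state 0. Then $g_j(0)=1+O(N\rho)$, and the other entries are $O(N\rho)$.

If the slot is inside $A$, its top two tips have state 1 and the rest have state 0. Then $g_j(1)=x_{C_{j,k-2}}+O(N^2\rho^2)$. Every other root state needs two changes, so the other entries are $O(N^2\rho^2)$.

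Call 0 the preferred state in the first case and 1 in the second. Factor the preferred entries out of $Z_\chi$. Their product is $\approx F$. A slot whose root is not in its preferred state now contributes a factor $O(N^2B^2\xi)$.

At least one change must occur outside the slots, because the guards in $A$ have state 1 and the spine tips have state 0. Exactly one such change, with all slot roots in their preferred states, is possible precisely on the stem of $A$. By (4), the remaining factor is
$$x_A\mathbf 1\{A\in\tau\}+O(N^3B^3\xi^2),$$
and the error is at most $\xi\lambda^{-100}$. ∎

### Proof for Lemma 4

We follow partial vectors up to positive scalar multiples. Crossing an internal edge applies a matrix $I+O(\delta)$. A guard cherry, including its stem, multiplies the vector entrywise by
$$\big(1+O(\delta),\,1+O(\delta),\,O(\rho),\,O(\rho)\big).\tag{7}$$

Next consider $i\in\{2,3\}$ consecutive path nodes that carry long pendant edges with $i$ distinct tip states. If all these nodes have the same state, the weight is $\rho^{i-1}(1+O(\delta))$ when that state occurs among the tips, and $O(\rho^i)$ otherwise. Any other assignment has at least $i-1$ changes, one of them on an internal edge, and so has weight $O(\delta\rho^{i-1})$.

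Passing a pair with states $\{0,1\}$, in either order, therefore applies $\mathrm{diag}(1,1,0,0)+O(\delta)$. Passing the triple $(0,1,2)$ applies $\mathrm{diag}(1,1,1,0)+O(\delta)$. Passing a pair $(0,0)$ applies $\mathrm{diag}(1,0,0,0)+O(\delta)$, since only the all-zero assignment has no change.

**The selected slot.** Let the site come from $\chi(j,\epsilon,z)$. Group the positions of slot $j$ as $(1,2),\dots,(k-1,k)$. If the site matches, every pair has states $\{0,1\}$. Otherwise at least one pair has states $(0,0)$, and every pair is of one of these two types. The first pair is a cherry, with vector $(1,1,0,0)+O(\delta)$ or $(1,0,0,0)+O(\delta)$ according to its type. After its guards, unit $j$ thus has vector $(1,\mathbf 1\{\text{match}\},0,0)+O(k\delta)$.

**The other slots.** In a slot $j'\ne j$, let $R$ be the largest ratio of another entry to entry 2. After crossing the stem of $C_{j',k-3}$, we have $R\le2/\xi$, whatever the states below. Each anchor multiplies $R$ by at most $2\rho$. An internal edge replaces $R$ by at most $3R+\rho$. After the three anchors, $R=O(B^3\xi^2)$.

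Let $x\ge\xi/2$ be the weight of the stem of the slot. Crossing this stem gives $(x,x,1,x)$, with relative error $O(B^3\xi)$ in each entry. Apply (7) and divide by $x$ to obtain
$$\big(1+O(\delta),\,1+O(\delta),\,O(B),\,O(\rho)\big).$$
The next edge adds $O(B\rho)$ to each entry. Since $B\rho\le\delta$, the second guard gives $(1,1,0,0)+O(\delta)$.

**Combining the units.** Joining subtrees multiplies their vectors entrywise. The spine then applies the pair and triple matrices above. All the limiting vectors and diagonal matrices have entries in $\{0,1\}$ and first entry 1. The errors of these $O(N)$ operations therefore total $O(N\delta)$. ∎

### Proof for Lemma 5

**Step 1: restriction to $\mathcal R$.** Take $t_e=B$ on long edges and $t_e=1$ on short edges. Equations (5) and (6) at this point show that $\ell^*\ge-\lambda B$.

Every site has probability at most $\frac14$. For any edge $e$, the site $[\emptyset]$ has probability at most $\frac14\theta_=(q_e)$, since two taxa on opposite sides of $e$ must agree. So if some $t_e>B^2$, then $\ell\le-B^2/3$, which is far below $\ell^*-\lambda^2$.

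Now replace each $t_e$ by $\max(t_e,1)$. No $Z_\chi$ decreases. Since $(\log\theta_=)'\in[-1,0]$, the value of $\ell$ decreases by at most $2N$. A point outside $G$ remains outside $G$. For the last claim of the lemma, it therefore suffices to prove $\ell\le\ell^*-\lambda^2/3$ at points outside $G$ with all $t_e\in[1,B^2]$.

At such points, (5) and (6) give
$$\ell=\mathrm{const}+\sum_{e\text{ long}}(B\log t_e-t_e)-\sum_{e\text{ short}}t_e+O(\lambda^{68}).$$
Compare this with the point chosen at the start of the step. A short edge outside its range in $\mathcal R$ costs at least $\lambda^{69}-1$. A long edge outside its range costs at least $B\delta^2/3=\lambda^{70}/3$. Hence $\ell\le\ell^*-\lambda^{68}$ outside $\mathcal R$.

**Step 2: restriction to $\mathcal A$.** Let $t\in\mathcal R$ and $\tau\notin\mathcal A$. Let $s\ge3$ be the least level such that $\tau$ contains $\Sigma_s(\pi)$ for no $\pi$. Choose $\pi$ such that $\tau$ contains $\Sigma_{s-1}(\pi)$.

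We may also require that every level-$s$ site realized in $\tau$ is realized in $\tau_\pi$. For $s\in\{3,k+1\}$ this is automatic. For the other levels, compatibility of splits implies that the realized sites form a partial matching between the clades $C_{j,s-1}$ and the taxa $(s,i)$.

- If $s\le k-3$, choose $\pi_s$ to extend this matching.
- If $s=k-2$, renumber the clades $C_{j,k-3}$ by composing $\pi_1,\dots,\pi_{k-3}$ with a common permutation. This leaves $\Sigma_{k-3}(\pi)$ unchanged.
- If $s\in\{k-1,k\}$, the restriction $i'=i''$ already gives the requirement.

Define $t'\in\mathcal R$ on $\tau_\pi$ by copying the lengths of the splits shared with $\tau$ and giving the other edges length 1. We compare $(\tau_\pi,t')$ with $(\tau,t)$.

The contribution (6) decreases by at most $N+1$. By Lemma 3, each site of level less than $s$ keeps its value of $Z_\chi$ up to $\approx$. So does each level-$s$ site, unless it becomes realized, in which case $Z_\chi$ grows by a factor of at least $\lambda/2$. At least one site becomes realized, because $\tau$ lacks a split of $\Sigma_s(\pi)$. Its $m_s$ copies gain at least $m_s$. The approximation errors total $O(\lambda^{67-80})$.

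There are $O(m_s/N^3)$ reading sites and sites of level greater than $s$. By (5), they lose $O(m_s\log N/N)$ in total. Therefore
$$\ell(\tau,t)\le\ell(\tau_\pi,t')-m_s/2\le\ell^*-\lambda^{60}/2 .$$

**Step 3: restriction to a small box.** On $\tau_\pi$ with $t\in\mathcal R$, Lemma 3 and (6) give
$$\ell=\mathrm{const}+\sum_e(\kappa_e\log t_e-t_e)+\Phi_\pi(t)+O(1/\lambda),\tag{8}$$
where $\Phi_\pi$ is the sum of $\log Z_\chi$ over the reading sites. The constant and the integers $\kappa_e$ do not depend on $\pi$. They have the following sizes.

- On long edges, $\kappa_e\in\{B,B+m_4\}$.
- On internal edges, $\lambda^{60}\le\kappa_e\le\lambda^{67}$, since each has its own realized site.
- On reader pendant edges, $\kappa_r=B_r=b+O(\lambda^{21})$.

Each $Z_\chi$ is a polynomial with nonnegative coefficients and degree at most one in each $x_e$. So for $t,t'\in\mathcal R$,
$$|\Phi_\pi(t)-\Phi_\pi(t')|\le\lambda^{21}\sum_e|\log(t_e/t'_e)|+O(1/\lambda).\tag{9}$$
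Put $\zeta_e=\log(t_e/\kappa_e)$. Using $\exp(\zeta)-1-\zeta\ge\frac13\min(\zeta^2,|\zeta|)$, we obtain
$$\ell(\tau_\pi,t)-\ell(\tau_\pi,\kappa)\le\sum_e\Big(\lambda^{21}|\zeta_e|-\frac{\kappa_e}3\min(\zeta_e^2,|\zeta_e|)\Big)+O(1).$$
Since $\kappa_e\ge\lambda^{34}/2$, every summand is at most $O(\lambda^8)$. A summand with $|\zeta_e|\ge\lambda^5/\sqrt{\kappa_e}$ is at most $-\lambda^{10}/6$. Hence $\ell\le\ell^*-\lambda^9$ outside the box
$$\mathcal B=\{t:|\zeta_e|\le\lambda^5/\sqrt{\kappa_e}\text{ for all }e\}\subset\mathcal R .$$

**Step 4: the reading sites inside the box.** Let $t\in\mathcal B$. By (9), setting $t_e=\kappa_e$ on all edges other than the reader pendant edges changes $\Phi_\pi$ by $O(N\lambda^{21+5-30}+1/\lambda)=O(1/\lambda)$. Assume this has been done. Let $t^\circ$ be the point obtained by also setting every reader pendant length to $b$, and put $y_r=\log(t_r/b)=O(\lambda^{-12})$.

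At $t^\circ$, exchanging the states of a reader cherry does not change $Z_\chi$. Also, the set of base sites is invariant under permuting the movable taxa that share a first coordinate. So $\Phi_\pi(t^\circ)$ is exactly independent of $\pi$.

For a reading site, let $X_0$ and $X_1$ be the products of $x_r$ over the readers in states 0 and 1. A reader cherry whose tips in states 0 and 1 have weights $x$ and $x'$ has partial vector $(x',x,xx',xx')$, where $x/x'=1+O(\lambda^{-12})$. The reader tree therefore has partial vector $(X_1,X_0,0,0)+O(N\delta X_1)$. By Lemma 4,
$$Z_\chi=\gamma\,\big(X_1+\mathbf 1\{\text{match}\}X_0\big)\big(1+O(N\delta)\big),$$
where $\gamma$ does not depend on the reader pendant lengths. Consequently,
$$\log\frac{Z_\chi(t)}{Z_\chi(t^\circ)}=\begin{cases}\sum_{r:\,\chi(r)=1}y_r+O(N\delta)&\text{if $\chi$ does not match,}\\[2pt]\frac12\sum_ry_r+O(N^2\lambda^{-24})&\text{if $\chi$ matches.}\end{cases}$$
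The second line uses $\log\cosh y=O(y^2)$. Only $4nW$ sites match, so the errors sum to $O(1/\lambda)$.

Among the matching sites, $r_c$ has state 1 in $w_c(\pi)$ of them, and $r'_c$ has state 1 in the rest. The total coefficient of $y_r$ is thus
$$\beta_r+2nW-w_c(\pi)\ \text{ for }r=r_c,\qquad \beta_r-2nW+w_c(\pi)\ \text{ for }r=r'_c .$$
Adding $\kappa_r=B_r$ gives $b-w_c(\pi)$ and $b+w_c(\pi)$. With $a_e=\kappa_e$ on all other edges, (8) becomes (3) on the whole of $\mathcal B$.

Finally, $\mathcal B$ contains the lengths of every point of $G_\pi$. On reader pendant edges, for instance, its radius has order $\lambda^{22}$, while $|a_r-\kappa_r|=O(\lambda^{21})$. At a point of $\mathcal B$ outside $G_\pi$, equation (3) gives $\ell\le\ell(\tau_\pi,a(\pi))-\lambda^2/3$, as required in Step 1. ∎

### Proof for Theorem 2

**The posterior.** We use densities in the coordinates $t$. By Lemma 5, for some $\pi$ we have $\ell\ge\ell^*-O(1)$ on the unit cube centered at $a(\pi)$. This cube has prior mass at least $\exp(-O(N^2\log N))$. Hence
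$$P(G^c)\le e^{-\lambda^2/5}.\tag{10}$$

For an integer $0\le w\le W$,
$$\log\frac{(b+w)!\,(b-w)!}{b!^2}=\sum_{i=1}^w\log\frac{b+i}{b+1-i}=\frac{w^2}b+O\Big(\frac{W^3}{b^2}\Big).$$
Here $W^3/b^2=\lambda^{-8}$ and $W/b=\lambda^{-14}$. By the first part of (1), $\prod_ea_e(\pi)!$ is therefore independent of $\pi$ up to a factor $1+O(1/\lambda)$.

Let $\tilde P$ choose $\pi$ uniformly and then draw independent $t_e\sim\mathrm{Gamma}(a_e(\pi)+1,1)$. Given $\pi$, the draw lies in $G_\pi$ with probability $1-O(N/\lambda^2)$, by Chebyshev's inequality. The prior density is constant on $G$ up to a factor $1+O(1/\lambda)$. So (3) and (10) give
$$P=\tilde P\,\big(1+O(1/\lambda)\big)\ \text{ on }G,\qquad P(G_\pi)=e^{-H}\big(1+O(1/\lambda)\big).\tag{11}$$

**Part 1.** Let $Q$ choose $\pi$ uniformly and draw independent $\log t_e\sim\mathcal N(\log\alpha_e,1/\alpha_e)$, where $\alpha_e=a_e(\pi)+1$. Then $Q\in\mathcal Q$. By Stirling's formula, the divergence of one such factor from $\mathrm{Gamma}(\alpha,1)$ is
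$$-\tfrac12\log(2\pi e/\alpha)-\alpha\log\alpha+\alpha e^{1/(2\alpha)}+\log\Gamma(\alpha)=O(1/\alpha),$$
where $\pi$ and $e$ denote the usual constants. So $\mathrm{KL}(Q\|\tilde P)=O(1/\lambda)$.

It remains to bound $\mathbb E_Q\log(\tilde P/P)$ from above. The set $G$ contributes $O(1/\lambda)$ by (11). Outside $G$ we use $\tilde P\le1$, $p(Y)\le1$, and the fact that every transition probability is at least $\min(q_e,1)/6$. These give
$$\log(\tilde P/P)\le M^2\sum_e\big(1+|\log t_e|+t_e\big).$$
The right side has second moment $M^{O(1)}$ under $Q$. Gaussian tails give $Q(G^c)\le4Ne^{-\lambda^2/3}$. Since $M=\lambda^{2500}$, the Cauchy–Schwarz inequality bounds the contribution of $G^c$ by $O(1/\lambda)$.

**Part 2.** Let $Q$ be $T$-local. By Lemma 2, the reader pendant lengths have the same law $\nu$ under every $\tau_\pi$. Let $R_\pi$ be the projection of $G_\pi$ onto these lengths. Its sides have length $O(\lambda^{18})$. By (1), the centers of two different such boxes differ by at least $\lambda^{19}/2$ in some coordinate. The boxes are thus disjoint, and
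$$Q(G_\pi)\le Q(\tau_\pi)\,\nu(R_\pi),\qquad\sum_\pi\nu(R_\pi)\le1.\tag{12}$$
Let $\tau^*$ maximize $Q(\tau)$ over $\mathcal A$. Then (12) gives $Q(\tau^*)+Q(G^c)\ge1$.

We use the Gibbs variational inequality $\mathrm{KL}(Q\|P)\ge\mathbb E_Q\psi-\log\mathbb E_Pe^\psi$, valid for bounded $\psi$. Take
$$\psi=\eta\,\big(\mathbf 1\{\tau=\tau^*\}+\mathbf 1_{G^c}\big),\qquad\eta=H+\log\lambda .$$
Then $\mathbb E_Q\psi\ge\eta$. Since $H\le N\log N$, equations (10) and (11) give
$$\mathbb E_Pe^\psi\le1+e^{\eta-H}\big(1+O(1/\lambda)\big)+e^{2\eta-\lambda^2/5}=\lambda+O(1).$$
Hence $\mathrm{KL}(Q\|P)\ge H-O(1/\lambda)$.

Taking $\psi=\frac{\lambda^2}5\mathbf 1_{G^c}$ instead gives $\mathrm{KL}(Q\|P)\ge\frac{\lambda^2}5Q(G^c)-\log2$. If the divergence is at most $N^2$, then $Q(G^c)=O(1/\lambda)$, and so $Q(\tau^*)=1-O(1/\lambda)$.

**Part 3.** Let $U$ be the union of $G^c$ and of all $G_\pi$ with $Q(\tau_\pi)>1/(KN^2)$. By (10)–(12),
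$$P(U)\le\upsilon:=2KN^2e^{-H},\qquad Q(U^c)\le\frac1{KN^2}.$$
If $\upsilon>1$, the claimed bound is negative and holds trivially. So assume $\upsilon\le1$.

Let $V$ be the average of $P/Q$ over the $K$ samples. Let $\mathcal E$ be the event that all the samples lie in $U$, which has probability at least $1-N^{-2}$. We have $\mathbb EV\le1$ and $\mathbb E[V\mathbf 1_{\mathcal E}]\le\upsilon$. Jensen's inequality gives
$$\mathbb E\log\big(V(\upsilon^{-1}\mathbf 1_{\mathcal E}+\mathbf 1_{\mathcal E^c})\big)\le\log2 .$$
Since $|\log\upsilon|\le H\le N^2$, it follows that $\mathbb E\log V\le\log\upsilon+\log2+1$. This proves the claim. ∎

### Proof for Theorem 1

**Upper bound.** Join two topologies if they share a view. By Lemma 1, greedy coloring partitions the topologies into at most $D^D$ independent sets. Within one color class, all pairs $(e,\tau)$ have different views, because different edges of one tree have different splits.

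Let $Q\in\mathcal Q$. Its conditional distribution $Q_I$ on any color class $I$ of positive probability therefore belongs to $\mathcal Q_T$. Moreover,
$$\sum_IQ(I)\,\mathrm{KL}(Q_I\|P)=\mathrm{KL}(Q\|P)-\sum_IQ(I)\log Q(I)\le\mathrm{KL}(Q\|P)+D\log D .$$
Some $Q_I$ has divergence at most this average. Taking the infimum over $Q$ gives $\Delta_T(Y)\le D\log D$.

**Lower bounds.** For bounded $D$, the first lower bound follows from $\Delta_T\ge0$ by adjusting the constant. So let $D$ be large. Given a power of two $n$, let $k$ be the largest even integer with $n(k+12)\le D-2$. Then $n(k-5)\ge D-2-19n$. When $n\ge4$ and $k\ge6$, Theorem 2 gives an alignment with
$$\Delta_T(Y)\ge(k-5)\log n!-O(1/N)\ge(D-2-19n)(\log n-1)-O(1).$$

Choosing $n\in\big(\frac D{2\log D},\frac D{\log D}\big]$ gives $D\log D-O(D\log\log D)$. Choosing $n\in\big(\frac{\varepsilon D}{80},\frac{\varepsilon D}{40}\big]$ gives at least $(1-\varepsilon)D\log D$ for $D\ge D_0(\varepsilon)$. In the second case $k\le80/\varepsilon$, so the alignment has $N^{O(1/\varepsilon)}$ sites. ∎

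### Proof for Theorem 3

Root $\tau$ at an interior node $u$. Let $g$ be the column indexed by $u$ of the inverse of the interior block of the weighted Laplacian. By symmetry of that block, $f_u[i]=\omega_i\,g(\bar\imath)$, where $\bar\imath$ is the neighbor of tip $i$.

The function $g$ is positive. Extended by zero to the tips, it satisfies the weighted averaging equation at every interior node other than $u$. Elimination from the tips therefore gives $g(v)=c_v\,g(\mathrm{parent}(v))$ for each such node $v$, where
$$c_v=\frac1{1+\gamma_{v'}+\gamma_{v''}}$$
and $v',v''$ are the children of $v$. Here $\gamma_i=\omega_i$ at a tip and $\gamma_v=1-c_v$ at an interior node. By induction, $c_v$ depends only on the weights of the tips below $v$, and it strictly decreases in each of them.

Let $v$ be the last common ancestor of tips $i$ and $j$. Let $S_{ij}$ be the tip set of the two child subtrees of $v$ that contain them. The ratio $f_u[i]/f_u[j]$ equals $\omega_i/\omega_j$, multiplied by the coefficients $c$ strictly between $v$ and $i$, and divided by those strictly between $v$ and $j$. For a third tip $l$, this ratio is strictly monotone in $\omega_l$ if $l\in S_{ij}$, and independent of $\omega_l$ otherwise.

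The rational map $\omega\mapsto f_u$ thus determines all the sets $S_{ij}$. These are the clades below the interior nodes other than $u$, together with the complements of the three branches at $u$. They determine $\tau$, and the three maximal ones determine $u$.

Different pairs $(\tau,u)$ therefore give different rational maps, and any two of these agree only on a set of measure zero. There are finitely many pairs, which proves the first claim.

Every edge has an interior endpoint, and tip features are distinguished from interior features by their zero entries. So for almost every $\omega$, the view with $T=0$ determines $(e,\tau)$. Hence $\mathcal Q_0=\mathcal Q$. ∎

## B Related Works

Zhang (2020, 2023) measures amortization gaps empirically on individual topologies. The closest theoretical work is that of Margossian & Blei (2024). They observe that a gap arises when equal network inputs require different optimal factors, and they give hidden Markov models in which it cannot be closed. They amortize over observations, which are fixed. In our setting the network input is the latent topology, so the approximation can discard conflicting inputs. This is why the gap has an upper bound independent of the alignment length, and why attaining that bound requires many tied topologies.

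Baron et al. (2026) show that a neural neighbor-joining family cannot express certain dependencies between clades. Their result concerns the topology distribution, which we leave unrestricted. Limits of message passing on general graphs are studied by Xu et al. (2019) and Loukas (2020), among others. Coloring a graph of confusable inputs, as in our upper bound, is a classical idea in zero-error coding (Witsenhausen, 1976).

Padding an alignment with constant sites so that likelihood follows parsimony goes back to Tuffley & Steel (1997). Roch (2006) used it with polynomial padding, and Štefankovič & Vigoda (2011) use related short-branch expansions. The reading sites were guided by the behavior of ambiguous state sets in the algorithm of Fitch (1971). Large sets of tied topologies are known to arise from missing data (Sanderson et al., 2011), whereas our alignments have every character observed.
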